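# Estimating IV Sensitivity Plots without Margin Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensitivity plot reports sharp bounds on a treatment effect as a function of how far an instrument may depart from exclusion or exogeneity. We determine when this plot can be estimated at the parametric rate with a continuous outcome and no first stage monotonicity. In the minimax sense, no interior point of the plot can be. The plot as a whole can be, in integrated loss and for sufficiently smooth densities, if and only if the kinks of an associated finite linear program move with the sensitivity parameter. This is a property of the sensitivity model, so no margin condition on the outcome densities is needed. The marginal sensitivity model has the property only for binary instruments. The $c$-dependence model has it exactly when the instrument probabilities avoid an explicit list of linear relations. With Lipschitz densities, its rate is $n^{-1/2}$ for almost every instrument distribution, but $n^{-1/3}$, up to a logarithm, for an instrument binned into quintiles. We also give a confidence band for the whole plot that is valid in finite samples and attains these rates.

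**JEL classification:** C13, C14, C21, C26

**Keywords:** Instrumental Variables, Sensitivity Analysis, Partial Identification, Minimax Rates

## 1 Introduction

A researcher who doubts an instrument can report bounds on the treatment effect for each degree of invalidity. Diegert, Masten, and Poirier (2026), henceforth DMP, identify the resulting *sensitivity plot* without restricting either the first stage or effect heterogeneity. With a continuous outcome, each point of the plot is the value of an infinite-dimensional linear program in the observed densities. Their analysis treats those densities as known. It leaves open how accurately the plot can be learned from a sample, and how to attach a confidence band to it.

The difficulty is that the bounds involve integrals such as
$$\int \max\{g_1(y),(1-\theta)g_2(y)\}\,dy,$$
where $g_1,g_2$ are observed subdensities and $\theta$ is the sensitivity parameter. Where the two arguments nearly tie, the data do not reveal which is larger. The usual response is a *margin condition*, which assumes that near ties are rare. Such a condition is hard to defend in an exercise meant to remove doubtful assumptions.

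We show that varying the sensitivity parameter can replace the margin condition, and we characterize when it does. In the example, a density error of size $t$ leads to a wrong comparison only for a set of $\theta$ of length $O(t)$. Its cost, averaged along the plot, is therefore $O(t^2)$. This reasoning fails if some tie persists as $\theta$ varies. We call such a tie a *stationary kink*.

Our main result, Theorem 1, shows that stationary kinks are the only obstruction. It covers any finite number of instrument values and a general class of likelihood ratio restrictions. Without a stationary kink, the plot for the average treatment effect (ATE) is root-$n$ estimable in integrated loss once the densities are smooth enough. With one, it is as hard to estimate as the densities themselves, up to a logarithm, at every level of smoothness.

Theorem 2 evaluates the criterion for the two likelihood ratio models in DMP. Under $c$-dependence, the answer depends on arithmetic relations among the instrument probabilities. For Lipschitz densities and five instrument values, the minimax integrated error is of order $n^{-1/2}$ when the probabilities are $(0.16,0.18,0.20,0.22,0.24)$. It is of order $n^{-1/3}$, up to a logarithm, when they all equal $0.20$.

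We then give two procedures. The first is a confidence band that covers the whole plot in finite samples without smoothness assumptions, and whose excess width attains the rates above. The second bins the outcome into about $\sqrt n$ cells and solves a finite linear program.

Section 2 sets up the problem and defines kinks. Section 3 gives the rates, and Section 4 the procedures. Section 5 concludes. Proofs are in the appendix.

### Related Literature

Bounds under a valid instrument are due to Manski (1990) and Balke and Pearl (1997), and Kitagawa (2021) characterizes the identified densities for continuous outcomes. DMP relax validity by adapting the models of Tan (2006) and Masten and Poirier (2018). We use their identification framework.

Masten and Poirier (2020) obtain root-$n$ inference on breakdown frontiers when unconfoundedness is relaxed. Picchetti (2026) does so for complier effects when monotonicity and independence are relaxed. Both rely on directional differentiability in quantities that are themselves root-$n$ estimable. Proposition 3 shows that no argument can deliver a uniform root-$n$ rate at a fixed interior point of our plot.

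Levis et al. (2025) and Semenova (2023) obtain root-$n$ inference on bounds defined by pointwise optimization, under margin conditions. Ji, Lei, and Spector (2023) estimate dual variables on one subsample and evaluate them on another, which gives validity however poor the first step is. Our band uses their idea. Olivas-Martinez and Tchetgen Tchetgen (2026) give asymptotically valid outer confidence sets with continuous outcomes, for a valid instrument and bounded confounding of treatment. Cho and Russell (2024) restore regularity in finite linear programs by adding random perturbations. We do not perturb the estimand.

Two further ingredients are classical. Classification regret integrated over thresholds is a squared error; see Schervish (1989). Lower bounds by moment matching are due to Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011); see also Han, Jiao, and Mukherjee (2020). To our knowledge, the necessary and sufficient condition and the classification are new. The main step toward necessity is Lemma 2, which shows that every kink at a positive vector affects the ATE bound for some data distribution.

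## 2 Sensitivity Analysis with a Multivalued Instrument

### 2.1 Setting, Target Parameter, and Assumptions

Let $X\in\{0,1\}$ be the treatment and $Z\in\{1,\dots,J\}$ the instrument, with $J\ge2$. Potential outcomes $Y(x,z)$ lie in $[0,1]$. Following DMP, put $Y(x)=Y(x,Z)$, so that a failure of exclusion or exogeneity appears as dependence between $Y(x)$ and $Z$. The target is $\mathrm{ATE}=\mathbb E[Y(1)-Y(0)]$.

We observe $n$ independent copies of $(Y,X,Z)$, where $Y=Y(X)$. The probabilities $p_z=\mathbb P(Z=z)>0$ are fixed. We treat them as known, except in Proposition 4. Let
$$g_{xz}(y)=f_{Y\mid X,Z}(y\mid x,z)\,\mathbb P(X=x\mid Z=z),\qquad g_x=(g_{x1},\dots,g_{xJ}).$$
Vector inequalities are componentwise, $\|\cdot\|$ is the maximum norm, and $\mathbf 1$ is the vector of ones.

A sensitivity model requires the vector of densities of $Y(x)$ given $Z=1,\dots,J$ to lie in a cone $\mathcal C_\theta$ at almost every $y$.

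**Assumption 1 (Sensitivity model).** For $\theta\in\Theta=[0,\bar\theta]$ with $\bar\theta>0$, let $\mathcal C_\theta=\{v\in\mathbb R^J:A(\theta)v\le0\}$, where the matrix $A(\theta)$ has entries polynomial in $\theta$. Moreover:

1. $\mathcal C_0=\{t\mathbf 1:t\ge0\}$, and $A(\theta)\mathbf 1<0$ for $\theta>0$.
2. Every nonzero element of $\mathcal C_\theta$ has strictly positive coordinates.

Part 1 says that $\theta=0$ imposes independence and that $\theta>0$ relaxes it. Part 2 says that likelihood ratios between instrument values remain bounded. There are two leading examples.

*Marginal sensitivity model (MSM).* Here $\theta=\lambda\in[0,\bar\lambda]$ with $\bar\lambda<1$. The constraints are $v\ge0$ and $v_z\ge(1-\lambda)v_{z'}$ for $z\ne z'$.

*$c$-dependence.* Here $\theta=c\in[0,\bar c]$ with $\bar c<\min_zp_z$. By Bayes' rule, the restriction $|\mathbb P(Z=z\mid Y(x))-p_z|\le c$ becomes $v\ge0$ and
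$$(p_z-c)\,p\cdot v\le p_zv_z\le(p_z+c)\,p\cdot v\quad\text{for all }z.$$

For a nonnegative integrable $g:[0,1]\to\mathbb R^J$, define
$$U(\theta;g)=\sup\Big\{\int_0^1y\,p\cdot f(y)\,dy:\ f\ge g,\ \ f(y)\in\mathcal C_\theta\text{ a.e.},\ \ \int_0^1 f=\mathbf 1\Big\}.\tag{1}$$
As in DMP, $U(\theta;g_x)$ is the sharp upper bound on $\mathbb E[Y(x)]$. Indeed, any feasible $f$ is obtained by giving $Y(x)$ a density proportional to $f_z-g_{xz}$ on the event $\{X\ne x,Z=z\}$, and this can be done separately for each $x$. With $g^\dagger(y)=g(1-y)$, the sensitivity plot consists of
$$\overline{\mathrm{ATE}}(\theta)=U(\theta;g_1)+U(\theta;g_0^\dagger)-1,\qquad \underline{\mathrm{ATE}}(\theta)=1-U(\theta;g_1^\dagger)-U(\theta;g_0).\tag{2}$$

DMP's identification theorem also confines $f$ to a compact class of functions. We leave the counterfactual densities unrestricted and assume smoothness only of the observed ones.

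**Assumption 2 (Observed densities).** For given $s>0$, $B<\infty$, and $\eta\in(0,1)$, the following hold for all $x$ and $z$.

1. With $k=\lceil s\rceil-1$, the derivatives of $g_{xz}$ of orders $0,\dots,k$ are bounded by $B$, and the $k$th is Hölder with exponent $s-k$ and constant $B$.
2. $\eta\le g_{xz}\le1/\eta$.
3. $\int\max_zg_{xz}(y)\,dy\le1-\eta$.

Let $\mathcal P$ be the class of such distributions. Part 3 says that the testable implication of the baseline model holds with slack. Nothing restricts ties among the densities.

### 2.2 Duality and Kinks

Let $\mathcal C_\theta^*=\{b:b\cdot v\ge0\text{ for all }v\in\mathcal C_\theta\}$. For $b\in\mathcal C_\theta^*$ and $u\in\mathbb R^J$, define the finite linear program
$$\psi_{\theta,b}(u)=\min\{b\cdot v:v\in\mathcal C_\theta,\ v\ge u\}.\tag{3}$$
It is feasible and its value is nonnegative. By linear programming duality,
$$\psi_{\theta,b}(u)=\max\{\ell\cdot u:\ell\ge0,\ b-\ell\in\mathcal C_\theta^*\}.\tag{4}$$
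Every feasible $\ell$ satisfies $\ell\cdot\mathbf 1\le b\cdot\mathbf 1$. Thus $\psi_{\theta,b}$ is convex, piecewise linear, positively homogeneous, and Lipschitz with constant $b\cdot\mathbf 1$.

If $\mu-p\in\mathcal C_\theta^*$, then $\mu-yp\in\mathcal C_\theta^*$ for every $y\le1$. For such $\mu$, put
$$D(\theta,\mu;g)=\mu\cdot\mathbf 1-\int_0^1\psi_{\theta,\mu-yp}(g(y))\,dy.$$
Let $\mathcal M_\theta=\{\mu:\mu-p\in\mathcal C_\theta^*,\ \mu\cdot\mathbf 1\le1/\eta\}$. The next result reduces (1) to a convex program in $J$ variables.

**Proposition 1.** Suppose Assumption 1 holds. Then $U(\theta;g)\le D(\theta,\mu;g)$ whenever $\mu-p\in\mathcal C_\theta^*$. If $\int\max_zg_z\le1-\eta$, then
$$U(\theta;g)=\min_{\mu\in\mathcal M_\theta}D(\theta,\mu;g).$$

Where $\psi$ is linear, its integral can be estimated by a sample mean. The statistical problem therefore comes from the points where its slope changes.

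**Definition 1.** A vector $u$ is a *kink at $\theta$* if $\psi_{\theta,b}$ is not differentiable at $u$ for some $b\in\mathcal C_\theta^*$. Let $\mathcal K_\theta$ be the set of kinks at $\theta$. A *stationary kink* is a vector $u>0$ that belongs to $\mathcal K_\theta$ for all $\theta$ in an interval of positive length.

To measure how long kinks stay near a point, define
$$m(t)=\sup_{u\in[\eta,1/\eta]^J}\mathrm{Leb}\{\theta\in\Theta:\mathrm{dist}(u,\mathcal K_\theta)\le t\}.$$

**Proposition 2.** Suppose Assumption 1 holds.

1. A vector $u$ is a kink at $\theta$ if and only if there are $v\in\mathcal C_\theta$ with $v\ge u$ and a nonzero vector $h$ with two properties: $h$ is a linear combination of the rows of $A(\theta)$ that bind at $v$, and $h_z=0$ whenever $v_z>u_z$.
2. If there is no stationary kink, then $m(t)\le Kt^\gamma$ for all $t>0$, for some $K<\infty$ and $\gamma\in(0,1]$ that depend only on the model and $\eta$.

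## 3 Rates of Convergence

For $q\in[1,\infty]$, define the minimax risk
$$R_{n,q}=\inf_{\widehat T}\sup_{P\in\mathcal P}\mathbb E_P\big\|\widehat T-\overline{\mathrm{ATE}}\big\|_{L^q(\Theta)}.$$
The lower curve has the same risk, by relabeling treatments. When $q=1$, the loss is the area between the estimated and true curves.

Let $r_n=n^{-s/(2s+1)}$, the usual rate for density estimation. The symbol $\lesssim$ hides constants that may depend on the model and on $(p,s,B,\eta,q)$, but not on $n$ or $P$. Rate statements are for large $n$.

### 3.1 A General Dichotomy

We begin with a single point of the plot.

**Proposition 3.** Suppose Assumption 1 holds, and fix $\theta\in(0,\bar\theta)$ and $s>0$. If $\eta$ is small enough and $B$ is large enough, then
$$\inf_{\widehat T}\sup_{P\in\mathcal P}\mathbb E_P\big|\widehat T-\overline{\mathrm{ATE}}(\theta)\big|\gtrsim r_n/\log n.$$

The distributions that make one value of $\theta$ hard need not make other values hard. Our main result says exactly when they can.

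**Theorem 1.** Suppose Assumption 1 holds. There are $\eta_0>0$ and, for each $s>0$, a constant $B_0(s)$ such that the following hold for all $\eta\le\eta_0$, $B\ge B_0(s)$, and $q\in[1,\infty]$.

1. If the model has a stationary kink, then
$$r_n/\log n\lesssim R_{n,q}\lesssim r_n.$$
2. If it has none, then with $\gamma$ as in Proposition 2,
$$n^{-1/2}+(r_n/\log n)^{1+1/q}\lesssim R_{n,q}\lesssim n^{-1/2}+r_n^{1+\gamma/q}.$$

In the first case the parametric rate is unattainable for every $s$ and $q$. In the second, $R_{n,q}\asymp n^{-1/2}$ whenever $s\ge q/(2\gamma)$.

The condition can be checked before any outcomes are observed. We now check it for the two leading models.

### 3.2 The Marginal Sensitivity Model and $c$-dependence

For $T\subseteq\{1,\dots,J\}$, write $p_T=\sum_{z\in T}p_z$.

**Definition 2.** The vector $p$ is *resonant* if at least one of the following holds.

- **(R1)** $J\ge4$, and $p_z=p_{z'}$ for some $z\ne z'$.
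- **(R2)** $p_T=kp_z$ for some set $T$, some $z\notin T$, and some integer $1\le k<|T|$ such that $J-|T|-k$ is positive and even.

No vector is resonant when $J\le3$. When $J=4$, resonance means that two probabilities coincide. When $J=5$, it means that two coincide or that one is the sum of two others. For every $J$, the resonant vectors form a closed null subset of the open simplex.

**Theorem 2.**

1. The MSM has a stationary kink if and only if $J\ge3$.
2. The $c$-dependence model has a stationary kink if and only if $p$ is resonant.
3. In either model, if there is no stationary kink, one can take $\gamma=1$.

**Corollary 1.** For $\eta$ and $B$ as in Theorem 1, the minimax rates are as follows, up to logarithmic factors.

| Model | $R_{n,q}$ |
|---|---|
| MSM with $J=2$, or $c$-dependence with nonresonant $p$ | $\max\{n^{-1/2},\ n^{-(1+1/q)s/(2s+1)}\}$ |
| MSM with $J\ge3$, or $c$-dependence with resonant $p$ | $n^{-s/(2s+1)}$ |

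Moreover, $R_{n,q}\asymp n^{-1/2}$ if and only if the model is in the first row and $s\ge q/2$.

Two implications are worth noting. First, the MSM and $c$-dependence have parallel identification theories, but they differ statistically. With three instrument values and Lipschitz densities, the $c$-dependence plot is always root-$n$ estimable in $L^1$ and $L^2$. The MSM plot never is.

Second, it matters how a continuous instrument is discretized. DMP's application bins a weather instrument into quintiles. Four or more equally likely bins are resonant, while almost any other choice of bin probabilities is not. Changing the bins also changes the estimand, and our constants deteriorate as $p$ approaches a resonant vector. A tiny perturbation of the bins should therefore not be expected to help in moderate samples.

## 4 Estimation and Inference

By (2), it is enough to estimate $U(\theta;g_x)$. For $g_x^\dagger$, replace $Y$ by $1-Y$.

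### 4.1 A Confidence Band for the Whole Plot

Split the sample in half, and use the first half to form an estimate $\tilde g$ of $g_x$. For the rate results we require
$$\sup_{P\in\mathcal P}\mathbb E_P\int\|\tilde g(y)-g_x(y)\|^2dy\lesssim r_n^2.\tag{5}$$
The standard projection estimator onto piecewise polynomials of degree $\lceil s\rceil-1$ on $\lceil n^{1/(2s+1)}\rceil$ equal cells satisfies (5).

Let $\ell(\theta,b,u)$ be the lexicographically largest maximizer in (4). With $\mathbb E_n$ denoting the average over the second half, define
$$\widehat U(\theta)=\inf_{\mu\in\mathcal M_\theta}\left\{\mu\cdot\mathbf 1-\mathbb E_n\left[\frac{\mathbb 1(X=x)}{p_Z}\,\ell_Z\big(\theta,\mu-Yp,\tilde g(Y)\big)\right]\right\}.\tag{6}$$
Substituting into (2) gives estimates $\widehat T^+$ and $\widehat T^-$ of the upper and lower curves.

**Theorem 3.** Suppose Assumption 1 holds.

1. For each $\alpha\in(0,1)$ there is $K_\alpha$, depending only on $\alpha$, $\eta$, $p$, and the model, with the following property. For every $n\ge2$, every first step $\tilde g$, and every distribution with a continuously distributed outcome, with probability at least $1-\alpha$ the interval
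$$\big[\widehat T^-(\theta)-K_\alpha n^{-1/2},\ \widehat T^+(\theta)+K_\alpha n^{-1/2}\big]$$
contains the identified set for the ATE at all $\theta\in\Theta$ simultaneously.
2. Under (5), $\sup_{P\in\mathcal P}\mathbb E_P\|\widehat T^+-\overline{\mathrm{ATE}}\|_{L^q}\lesssim r_n$. If $m(t)\lesssim t^\gamma$ with $\gamma\in(0,1]$, the bound improves to $n^{-1/2}+r_n^{1+\gamma/q}$. The same bounds hold for the lower curve.

Coverage does not use Assumption 2. In the first row of Corollary 1, the expected area between the edges of the band and the true curves is $O(n^{-1/2})$ as soon as $s\ge1/2$. We have not tried to make $K_\alpha$ small.

### 4.2 Computation by Binning

A simpler procedure suffices for point estimation. Divide $[0,1]$ into $N=\lceil\sqrt n\rceil$ equal bins with midpoints $y_j$. Among observations with $Z=z$, let $\widehat G_{jz}$ be the fraction with $X=x$ and $Y$ in bin $j$. Let $\hat p$ be the sample frequencies of $Z$, and let $\widehat{\mathcal C}_\theta$ be the cone computed with $\hat p$. Define
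$$\check U(\theta)=\max\Big\{\sum_jy_j\,\hat p\cdot v_j:\ v_j\in\widehat{\mathcal C}_\theta,\ v_j\ge\widehat G_j,\ \sum_jv_j=\mathbf 1\Big\}.$$
Set $\check U(\theta)=0$ if the program is infeasible or undefined.

**Proposition 4.** For the models in the first row of Corollary 1, and every $s\ge1/2$,
$$\sup_{P\in\mathcal P}\mathbb E_P\int_\Theta|\check U(\theta)-U(\theta;g_x)|\,d\theta\lesssim n^{-1/2}.$$

This estimator does not require knowledge of $s$, $B$, $\eta$, or $p$.

## 5 Conclusion

Whether an IV sensitivity plot can be estimated at the parametric rate is decided by the sensitivity model. If every kink moves with the sensitivity parameter, smoothness alone is enough. If one stays fixed, no finite amount of smoothness is.

Our results have limits. In the nonparametric regimes the upper and lower bounds differ by logarithmic factors. For general models with $\gamma<1$, we do not find the least smoothness needed for the parametric rate. We also do not cover continuous covariates, values $c\ge\min_zp_z$, or DMP's supremum distance model, whose constraint set is not a cone.

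## Appendix A. Proofs for Section 2: Duality and Kinks

We use four standard facts; see Bochnak, Coste, and Roy (1998) and van den Dries (1998).

- Sets defined from polynomial inequalities by Boolean operations and real quantifiers are semialgebraic.
- The members of a semialgebraic family of subsets of $\mathbb R$ are unions of a bounded number of intervals and points.
- A semialgebraic function that tends to zero as $t\downarrow0$ is $O(t^\gamma)$ for some $\gamma>0$.
- A semialgebraic family of sets has finite VC dimension.

**Lemma 1.** Suppose Assumption 1 holds.

1. Program (3) has a minimizer with $\|v\|\lesssim\|u\|$, which can be chosen measurably in $(b,u)$. Hence $|\psi_{\theta,b}(u)-\psi_{\theta,b'}(u)|\lesssim\|u\|\,\|b-b'\|$, uniformly in $\theta$.
2. There are finitely many polynomial maps $h_j:\Theta\to\mathbb R^J$ such that every $\psi_{\theta,b}$ is affine on each *cell*. A cell is the set of all $u$ for which the numbers $h_j(\theta)\cdot u$ have given signs in $\{-,0,+\}$.
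3. Let $\Theta'\subset(0,\bar\theta]$ be a compact interval. Then $\psi$ is jointly Lipschitz in $(\theta,b,u)$ on bounded subsets of $\{\theta\in\Theta',\ b\in\mathcal C_\theta^*\}$. The set $\mathcal S=\{(\theta,\mu):\theta\in\Theta',\ \mu\in\mathcal M_\theta\}$ is compact. For some constant $K$,
$$\mu+K|\theta-\theta'|\,p-p\in\mathcal C_{\theta'}^*\quad\text{for all }(\theta,\mu)\in\mathcal S,\ \theta'\in\Theta'.\tag{7}$$

*Proof.* **Part 1.** The set $\{(\theta,v):A(\theta)v\le0,\ \|v\|=1\}$ is compact. By Assumption 1.2, $\max_zv_z\lesssim\min_zv_z$ on all the cones.

The feasible set in (3) contains no line, so the minimum is attained at a vertex. A nonzero vertex has $v_z=u_z$ for some $z$, since otherwise it could be scaled both up and down. Hence $\|v\|\lesssim\|u\|$. Each vertex solves a system of $J$ linearly independent binding constraints. Choosing the first optimal system in a fixed order gives a measurable minimizer.

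**Part 2.** The solution of each nonsingular system is linear in $u$. By Cramer's rule, the slack of any other constraint, multiplied by the squared determinant of the system, has the form $h_j(\theta)\cdot u$ with $h_j$ polynomial. The same systems are therefore feasible throughout a cell. On that convex set, $\psi_{\theta,b}$ is the minimum of a fixed list of linear functions, so it is concave. It is also convex, so it is affine.

**Part 3.** On $\Theta'$, the coordinates of $A(\theta')\mathbf 1$ are negative and bounded away from zero. For $v\in\mathcal C_\theta$, the coordinates of $A(\theta')v$ are at most a constant times $|\theta-\theta'|\,p\cdot v$. Thus for some $K_1$,
$$v\in\mathcal C_\theta\ \Longrightarrow\ v+K_1|\theta-\theta'|(p\cdot v)\mathbf 1\in\mathcal C_{\theta'}.\tag{8}$$
Applying (8) to the minimizer from part 1 gives the Lipschitz property.

Interchanging $\theta$ and $\theta'$ in (8) gives $(\mu-p)\cdot v\ge-K_1\eta^{-1}|\theta-\theta'|\,p\cdot v$ for $v\in\mathcal C_{\theta'}$. This proves (7), which also shows that $\mathcal S$ is closed. Finally, the cones contain a common ball around $\mathbf 1$. Hence $\|\mu-p\|\lesssim(\mu-p)\cdot\mathbf 1$ on $\mathcal S$, so $\mathcal S$ is bounded. ∎

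*Proof of Proposition 1.* For any $f$ feasible in (1),
$$\int y\,p\cdot f=\mu\cdot\mathbf 1-\int(\mu-yp)\cdot f\le D(\theta,\mu;g).$$

For the converse, let $V(w)$ be the value of (1) when the constraint $\int f=\mathbf 1$ is replaced by $\int f=w$. This function is concave, with $0\le V(w)\le p\cdot w$ on its domain.

The domain lies in $\mathcal C_\theta$. It contains $(1-\eta)\mathbf 1+\mathcal C_\theta$, since any constant element of $\mathcal C_\theta$ can be added to $(\max_zg_z)\mathbf 1$. The vector $\mathbf 1$ is in the relative interior of $\mathcal C_\theta$, and hence of the domain. So $V$ has a supergradient $\mu$ at $\mathbf 1$. This means
$$\int(\mu-yp)\cdot f\ge\mu\cdot\mathbf 1-U(\theta;g)\tag{9}$$
for every integrable $f\ge g$ with values in $\mathcal C_\theta$.

Add to $f$ a large multiple of $v\,\mathbb 1(y>1-\varepsilon)$, where $v\in\mathcal C_\theta$. Then (9) forces $(\mu-(1-\varepsilon/2)p)\cdot v\ge0$. Letting $\varepsilon\to0$ gives $\mu-p\in\mathcal C_\theta^*$.

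Next take $f(y)$ in (9) to be the minimizer for $\psi_{\theta,\mu-yp}(g(y))$ from Lemma 1.1. This gives $D(\theta,\mu;g)\le U(\theta;g)$. Finally, $0\le V((1-\eta)\mathbf 1)\le1-\eta\,\mu\cdot\mathbf 1$, so $\mu\in\mathcal M_\theta$. ∎

*Proof of Proposition 2.* **Claim 1.** The function $\psi_{\theta,b}$ is differentiable at $u$ exactly when (4) has a unique maximizer.

Suppose $\ell\ne\ell'$ are maximizers, and let $v$ solve (3). Then
$$0=(b-\ell)\cdot v+\ell\cdot(v-u),$$
and both terms are nonnegative. So $\ell$ vanishes where $v_z>u_z$. By Farkas' lemma, $b-\ell$ is a combination of the rows binding at $v$. The same holds for $\ell'$, so $h=\ell-\ell'$ has the required properties.

Conversely, given $v$ and $h$, let $\ell_z=\mathbb 1(v_z=u_z)$. Let $b$ equal $\ell$ minus the sum of the binding rows, so that $b\in\mathcal C_\theta^*$. For small $t>0$, both vectors $\ell\pm th$ are feasible in (4). They satisfy $(\ell\pm th)\cdot u=(\ell\pm th)\cdot v=b\cdot v$, so both are maximizers.

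**Claim 2.** We first show that $\mathcal K_\theta$ is closed. For each $b$, the nondifferentiability set is closed, since it is the set where two vertices in (4) tie for the maximum. It is also a union of cells. Indeed, if $\ell$ is a maximizer at one point of a cell, then $\psi_{\theta,b}(u)-\ell\cdot u$ is affine and nonnegative on that relatively open cell and vanishes at that point, so it vanishes throughout. There are finitely many cells, so $\mathcal K_\theta$ is a finite union of closed sets.

Let $\bar m(t)$ be the supremum of the lengths of intervals of $\theta$ on which some fixed $u\in[\eta,1/\eta]^J$ satisfies $\mathrm{dist}(u,\mathcal K_\theta)\le t$, with $\sup\emptyset=0$. The set $\{(\theta,u):u\in\mathcal K_\theta\}$ is semialgebraic. Hence $\bar m$ is semialgebraic and $m\lesssim\bar m$.

Suppose $\bar m(t)$ does not tend to zero. Then there are $t_k\to0$, points $u_k$, and intervals $I_k$ of length bounded below, with $\mathrm{dist}(u_k,\mathcal K_\theta)\le t_k$ on $I_k$. Along a subsequence, $u_k$ and the endpoints of $I_k$ converge. Since each $\mathcal K_\theta$ is closed, the limit of $u_k$ is a stationary kink.

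So without a stationary kink, $\bar m(t)=O(t^\gamma)$ as $t\downarrow0$. We may decrease $\gamma$ to be at most one. Since $m\le\bar\theta$, the bound extends to all $t>0$. ∎

## Appendix B. Proofs for Section 3: Rates of Convergence

A kink of $\psi_{\theta,b}$ affects the ATE bound only if $b=\mu-yp$ for the optimal multiplier $\mu$, which depends on the data. The next lemma constructs a density that holds $\mu$ in the required position. In its statement, $\mathcal M_\theta$ is defined with $\eta=\eta_0$.

**Lemma 2.** Suppose Assumption 1 holds. Let $\Theta^\circ=\{\theta^\circ\}$ for any $\theta^\circ\in(0,\bar\theta)$. There are positive constants $\eta_0,t_0,\kappa_0$, an infinitely differentiable $g^\circ:[0,1]\to\mathbb R^J$, an interval $I$ of positive length, and a coordinate vector $e$ with the following properties.

1. $2\eta_0\le g_z^\circ\le1/(2\eta_0)$ and $\int\max_zg_z^\circ\le1-2\eta_0$. Also, $g^\circ$ is constant on $I$.
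2. For $\theta\in\Theta^\circ$, $\mu\in\mathcal M_\theta$, $y\in I$, and $|t|\le t_0$,
$$\psi_{\theta,\mu-yp}(g^\circ(y)+te)=\psi_{\theta,\mu-yp}(g^\circ(y))+\beta_{\theta,\mu}(y)\,t+\kappa_{\theta,\mu}(y)\,|t|.$$
The coefficients are bounded and Lipschitz in $y$, uniformly in $(\theta,\mu)$.
3. Let $\theta\in\Theta^\circ$ and $\sup_y\|g(y)-g^\circ(y)\|\le t_0$. Every minimizer $\mu$ of $D(\theta,\cdot\,;g)$ over $\mathcal M_\theta$ satisfies $\kappa_{\theta,\mu}\ge\kappa_0$ on $I$.

If the model has a stationary kink, the same conclusions hold for some interval $\Theta^\circ$ of positive length.

*Proof.* **Step 1: The shape of a kink.** At every $\theta^\circ>0$ there is a kink $u^\circ>0$. To see this, take a nonzero boundary point $u^\circ$ of $\mathcal C_{\theta^\circ}$, and apply Proposition 2.1 with $v=u^\circ$ and $h$ a binding row.

In the stationary case, let $u^\circ$ instead be a stationary kink. Choose $\theta^\circ$ in the interior of its interval, avoiding the zeros of those polynomials $\theta\mapsto h_j(\theta)\cdot u^\circ$ that are not identically zero. Let $\Theta^\circ$ be a small closed interval around $\theta^\circ$.

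In both cases, each $h_j(\theta)\cdot u^\circ$ is either zero throughout $\Theta^\circ$ or bounded away from zero there. So there is $t_1>0$ such that, for every coordinate vector $e$ and every $\theta\in\Theta^\circ$, the points $u^\circ+te$ lie in one cell for $0<t\le t_1$ and in one cell for $-t_1\le t<0$. By Lemma 1.2 and continuity,
$$\psi_{\theta,b}(u^\circ+te)=\psi_{\theta,b}(u^\circ)+\beta(\theta,b)\,t+\kappa(\theta,b)\,|t|\qquad(|t|\le t_1).\tag{10}$$
The coefficients are fixed linear combinations of the values at $t=0,\pm t_1$. By Lemma 1.3 they are Lipschitz in $(\theta,b)$ on bounded sets.

A convex function whose partial derivatives all exist at a point is differentiable there. Hence we can choose $e$ and $b^\circ$ with $\kappa(\theta^\circ,b^\circ)>0$.

**Step 2: The target multiplier.** Let
$$\tau=\min\{b^\circ\cdot v:v\in\mathcal C_{\theta^\circ},\ p\cdot v=1\},$$
and let $v^\circ>0$ attain the minimum. By adding a small multiple of $p$ to $b^\circ$, we may assume $\tau>0$. By then scaling $b^\circ$ down, we may assume that $\tau<1$ and that
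$$\mu^\circ=b^\circ+(1-\tau)p$$
has positive coordinates. Both operations preserve $\kappa(\theta^\circ,b^\circ)>0$. With $y^\circ=1-\tau$, we have
$$\mu^\circ-p\in\mathcal C_{\theta^\circ}^*,\qquad(\mu^\circ-p)\cdot v^\circ=0,\qquad b^\circ=\mu^\circ-y^\circ p.$$
Choose $y_1\in(0,y^\circ)$ with $\mu^\circ-y_1p>0$.

Put $u^0=u^\circ$, and choose linearly independent $u^1,\dots,u^J\in\mathcal C_{\theta^\circ}$. For $i=0,\dots,J$, let $f^i(y)$ be the minimizer for $\psi_{\theta^\circ,\mu^\circ-yp}(u^i)$ from Lemma 1.1. Define $u^*$ by
$$y_1u^*+\frac{\delta}{J+1}\sum_{i=0}^J\int_{y_1}^1f^i(y)\,dy+\zeta v^\circ=\mathbf 1.\tag{11}$$
Take $\zeta>0$ small, and then $\delta>0$ small. Since $\mathbf 1$ is interior to $\mathcal C_{\theta^\circ}$, so is $u^*$. Also $y_1\|u^*\|\le1-\zeta\min_zv_z^\circ$.

We can therefore fix $\eta_0>0$ satisfying three conditions:

- $y_1\|u^*\|+\delta\max_i\|u^i\|\le1-3\eta_0$;
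- all coordinates of $u^*$ and of the $\delta u^i$ lie in $[2\eta_0,1/(2\eta_0)]$;
- $\mu^\circ\cdot\mathbf 1<1/\eta_0$.

**Step 3: Uniqueness.** Define
$$D^*(\theta,\mu)=\mu\cdot\mathbf 1-\int_0^{y_1}\psi_{\theta,\mu-yp}(u^*)\,dy-\frac{\delta}{J+1}\sum_{i=0}^J\int_{y_1}^1\psi_{\theta,\mu-yp}(u^i)\,dy.$$
We claim that $\mu^\circ$ is the unique minimizer of $D^*(\theta^\circ,\cdot)$ over $\mathcal M_{\theta^\circ}$. In this step we omit $\theta^\circ$ from the notation. Substituting (11) for $\mathbf 1$ shows that $D^*(\mu)$ equals a constant plus
$$\zeta(\mu-p)\cdot v^\circ+\int_0^{y_1}\big[(\mu-yp)\cdot u^*-\psi_{\mu-yp}(u^*)\big]dy+\frac{\delta}{J+1}\sum_{i=0}^J\int_{y_1}^1\big[(\mu-yp)\cdot f^i(y)-\psi_{\mu-yp}(u^i)\big]dy.$$
Every term is nonnegative. All of them vanish at $\mu^\circ$. For the middle term, this is because $u^*$ is in the cone and $\mu^\circ-yp>0$ on $[0,y_1]$.

Suppose they all vanish at $\mu$. Then $(\mu-p)\cdot v^\circ=0$. Large multiples of $v^\circ$ dominate any vector, so $\psi_{\mu-p}\equiv0$.

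Moreover, $f^i(y)$ is a minimizer for $\psi_{\mu-yp}(u^i)$ for almost every $y>y_1$. The Lipschitz concave function $y\mapsto\psi_{\mu-yp}(u^i)$ therefore has derivative $-p\cdot f^i(y)$ almost everywhere on $(y_1,1)$. Hence
$$\psi_{\mu-y_1p}(u^i)=\int_{y_1}^1p\cdot f^i(y)\,dy.$$

For $i\ge1$ and $y$ slightly above $y_1$, we have $f^i(y)=u^i$, because $u^i$ is in the cone and $\mu^\circ-yp>0$. By continuity, the left side equals $(\mu-y_1p)\cdot u^i$. The right side does not depend on $\mu$. Thus $\mu\cdot u^i=\mu^\circ\cdot u^i$ for $i=1,\dots,J$, and so $\mu=\mu^\circ$.

**Step 4: A smooth density.** Choose $\rho,\kappa_0>0$ such that $\kappa(\theta,\mu-yp)\ge\kappa_0$ whenever $(\theta,\mu,y)$ is within $\rho$ of $(\theta^\circ,\mu^\circ,y^\circ)$. Let $\mathcal S$ be the compact set in Lemma 1.3 with $\Theta'=\Theta^\circ$. By Step 3 and continuity, there is $\varepsilon\in(0,\rho)$ such that, on $\mathcal S$,
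$$|\theta-\theta^\circ|\le\varepsilon\ \text{ and }\ D^*(\theta,\mu)\le D^*(\theta^\circ,\mu^\circ)+\varepsilon\quad\Longrightarrow\quad\|\mu-\mu^\circ\|\le\rho.\tag{12}$$

Let $\mu_\theta=\mu^\circ+K|\theta-\theta^\circ|p$, with $K$ from (7). Shrink $\Theta^\circ$ around $\theta^\circ$ so that, throughout it,
$$|\theta-\theta^\circ|\le\varepsilon,\qquad\mu_\theta\in\mathcal M_\theta,\qquad D^*(\theta,\mu_\theta)\le D^*(\theta^\circ,\mu^\circ)+\varepsilon/3.$$

Consider the step function that equals $u^*$ on $[0,y_1]$ and cycles through $\delta u^0,\dots,\delta u^J$ on $k(J+1)$ equal pieces of $[y_1,1]$. The function $\psi$ is homogeneous in $u$ and uniformly Lipschitz in $y$. So the dual objective of this step function converges to $D^*$ uniformly on $\mathcal S$ as $k\to\infty$.

Take $k$ large, and mollify with a narrow nonnegative kernel to obtain $g^\circ$. We can arrange that property 1 holds, that $\sup_{\mathcal S}|D(\cdot\,;g^\circ)-D^*|\le\varepsilon/6$, and that $g^\circ=\delta u^\circ$ on an interval $I$ within $\rho$ of $y^\circ$.

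Let $t_0=\min\{\delta t_1,\eta_0,\varepsilon\eta_0/6\}$. Property 2 follows from (10) and homogeneity. For $g$ as in property 3, $\sup_{\mathcal S}|D(\cdot\,;g)-D^*|\le\varepsilon/3$. Comparing a minimizer $\mu$ with $\mu_\theta$ gives $D^*(\theta,\mu)\le D^*(\theta^\circ,\mu^\circ)+\varepsilon$. Property 3 now follows from (12). ∎

**Lemma 3.** Let $\Theta^\circ$ and $\eta_0$ be as in Lemma 2. For $\eta\le\eta_0$ and $B$ large enough, there are sets $\mathcal P_0,\mathcal P_1\subset\mathcal P$, depending on $n$, with two properties.

1. $\overline{\mathrm{ATE}}_P(\theta)-\overline{\mathrm{ATE}}_{P'}(\theta)\gtrsim r_n/\log n$ for all $P\in\mathcal P_0$, $P'\in\mathcal P_1$, and $\theta\in\Theta^\circ$.
2. For every test of $\mathcal P_0$ against $\mathcal P_1$, the two maximal error probabilities sum to at least $1-o(1)$.

*Proof.* We use Lemma 1 of Cai and Low (2011), together with Bernstein's theorem on polynomial approximation of $|t|$. For every even $L\ge2$, there are probability measures $Q_0,Q_1$ on $[-1,1]$ with the same first $L$ moments, such that the numbers $m_i=\int|t|\,dQ_i$ satisfy $m_1-m_0\gtrsim1/L$. Take $L=2\lceil\log n\rceil$.

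Let $N=\lceil n^{1/(2s+1)}\rceil$ and $a=N^{-s}\asymp r_n$. Fix a smooth nonzero $\varphi$, compactly supported in $(0,1)$, with $|\varphi|\le1$ and $\int\varphi=0$. Divide $I$ into $N$ equal pieces with midpoints $y_j$. Let $\varphi_j$ be $\varphi$ with its argument rescaled to piece $j$. For $\vartheta\in[-1,1]^N$, define $P_\vartheta$ by
$$g_1=g^\vartheta:=g^\circ+a\sum_j\vartheta_j\varphi_j\,e,\qquad g_{0z}\equiv1-\int g_z^\circ.$$
The perturbation has bounded Hölder norm of order $s$. Hence $P_\vartheta\in\mathcal P$ for large $B$ and $n$.

Let $\mathcal T_i$ be the set of $\vartheta$ with
$$\max_{k\le N}\Big|\sum_{j\le k}(|\vartheta_j|-m_i)\Big|\le N^{2/3},$$
and let $\mathcal P_i=\{P_\vartheta:\vartheta\in\mathcal T_i\}$. By Kolmogorov's inequality, $Q_i^{\otimes N}(\mathcal T_i)\to1$.

**Part 1.** By Lemma 2.2 and $\int\varphi=0$,
$$D(\theta,\mu;g^\vartheta)=D(\theta,\mu;g^\circ)-\frac{a|I|\int|\varphi|}{N}\sum_j\kappa_{\theta,\mu}(y_j)\,|\vartheta_j|+O(a/N),$$
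uniformly in $(\theta,\mu)$. For $\vartheta\in\mathcal T_i$, summation by parts lets us replace each $|\vartheta_j|$ by $m_i$, at a cost of $O(aN^{-1/3})$.

Take $\vartheta\in\mathcal T_0$ and $\vartheta'\in\mathcal T_1$. Let $\mu$ minimize $D(\theta,\cdot\,;g^\vartheta)$. By Proposition 1 and Lemma 2.3,
$$\begin{aligned}U(\theta;g^\vartheta)-U(\theta;g^{\vartheta'})&\ge D(\theta,\mu;g^\vartheta)-D(\theta,\mu;g^{\vartheta'})\\&\ge a|I|\Big(\int|\varphi|\Big)\kappa_0(m_1-m_0)-O(aN^{-1/3})\ \gtrsim\ r_n/\log n.\end{aligned}$$
The term involving $g_0$ in (2) is the same for all $\vartheta$.

**Part 2.** First let the sample size be Poisson with mean $2n$. Let $z$ be the coordinate selected by $e$. The observations with $X=1$, $Z=z$, and $Y$ in piece $j$ form Poisson processes that are independent across $j$. The law of the $j$th depends only on $\vartheta_j$. The remaining observations are independent of these and their law does not depend on $\vartheta$.

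Let $\Lambda_t$ be the likelihood ratio of $\vartheta_j=t$ against $\vartheta_j=0$. Then
$$\mathbb E_0[\Lambda_t\Lambda_{t'}]=\exp(\omega tt'),\qquad\omega=2np_za^2\int\varphi_j^2/g_z^\circ\lesssim1.$$
Expanding the exponential and using the matched moments gives
$$\mathbb E_0\Big(\int\Lambda_t\,d(Q_1-Q_0)(t)\Big)^2\le4\sum_{k>L}\frac{\omega^k}{k!}.$$
The right side decays faster than any power of $n$. The total variation distance between the two product mixtures is at most $N$ times its square root, so it tends to zero.

With probability tending to one, the Poisson sample contains at least $n$ observations, from which we can select $n$ at random. So the distance also tends to zero for samples of size $n$. Since $Q_i^{\otimes N}(\mathcal T_i)\to1$, part 2 follows. ∎

*Proof of Proposition 3 and Theorem 1.* The upper bounds follow from Theorem 3.2, which is proved in Appendix C without using this appendix.

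For the lower bounds, suppose the plots under $\mathcal P_0$ and $\mathcal P_1$ are separated by $\Delta$ in some seminorm. Any estimator yields a test that picks the nearer set, and this test errs only if the estimation error is at least $\Delta/2$. By Lemma 3.2, the minimax risk is at least $(1/4-o(1))\Delta$.

With $\Theta^\circ=\{\theta\}$ and evaluation at $\theta$, this proves Proposition 3. With a stationary kink, $\Theta^\circ$ is a fixed interval, so $\Delta\gtrsim r_n/\log n$ in every $L^q$. This proves Theorem 1.1.

For Theorem 1.2, take $\theta^\circ=\bar\theta/2$. The plots are Lipschitz in $\theta$ near $\theta^\circ$, uniformly over $\mathcal P$. Indeed, if $\mu$ is optimal at $\theta$, then (7), weak duality, and Lemma 1.3 give
$$U(\theta';g)\le D(\theta',\mu+K|\theta-\theta'|p;g)\le U(\theta;g)+O(|\theta-\theta'|).$$
A gap of order $r_n/\log n$ at $\theta^\circ$ therefore persists on an interval whose length is of the same order. Hence $\Delta\gtrsim(r_n/\log n)^{1+1/q}$.

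It remains to prove the $n^{-1/2}$ bound. Let $g_{0z}=1/2$ and $g_{1z}(y)=1/2+t(y-1/2)$ for all $z$. The supremum in (1) is approached by placing the missing mass near $y=1$, equally in every arm. So $U(\theta;g_1)=3/4+t/12$ for all $\theta$. The samples under $t=0$ and $t=n^{-1/2}$ have bounded Kullback–Leibler divergence, and Le Cam's two-point bound applies. ∎

*Proof of Theorem 2.* To bound $m(t)$, it suffices to consider $t<\eta/2$ and $\theta>0$. So only kinks $u>0$ matter, and the constraints $v\ge0$ do not bind.

**The MSM.** Let $J=2$. At most one row binds at a nonzero $v$, and both of its entries are nonzero. By Proposition 2.1, a kink has $u=v$. Hence either $u_1/u_2$ or $u_2/u_1$ equals $1-\lambda$, which gives $m(t)\lesssim t$.

Let $J\ge3$. The least element of the cone above $u>0$ has coordinates $\max\{u_z,(1-\lambda)\|u\|\}$. Fix $0<\varepsilon<1-\bar\lambda$. For every $\lambda\in(0,\bar\lambda]$ and all $u$ near $(1,1,\varepsilon,\dots,\varepsilon)$,
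$$\psi_{\lambda,p}(u)=p_1u_1+p_2u_2+(1-p_1-p_2)(1-\lambda)\max\{u_1,u_2\}.$$
So that point is a stationary kink.

**$c$-dependence, nonresonant $p$.** Use the coordinates $F_z=p_zv_z$ and $G_z=p_zu_z$. Let $S=\sum_zF_z$, and write $F_T,G_T$ for sums over a set $T$. Let $u>0$ be a kink, with $v$ and $h$ as in Proposition 2.1.

Let $E$ be the set of $z$ for which $F_z=(p_z+\sigma_zc)S$ with a sign $\sigma_z\in\{-1,1\}$. Let $T$ be its complement, and put $\sigma_E=\sum_{z\in E}\sigma_z$. Up to sign, the binding rows are the linear forms
$$W_z(F)=F_z-(p_z+\sigma_zc)S,\qquad z\in E.$$
The deviations $F_z/S-p_z$ sum to zero. Hence $F_T=(p_T-\sigma_Ec)S$, and $|\sigma_E|<|T|$ if $T$ is nonempty.

Call the singletons of $E$, together with $T$ if it is nonempty, the *blocks*. Any combination of the $W_z$ has coefficients that are constant on each block. The form $h$ is nonzero and vanishes at $F>0$, so it has nonzero coefficients on at least two blocks. On those blocks $F=G$. Thus one of the following holds, with distinct $z,z'\in E$:
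$$\frac{G_{z'}}{G_z}=\frac{p_{z'}+\sigma_{z'}c}{p_z+\sigma_zc}\qquad\text{or}\qquad\frac{G_T}{G_z}=\frac{p_T-\sigma_Ec}{p_z+\sigma_zc}\quad(T\ne\emptyset).\tag{13}$$

The first right side is constant in $c$ only if $\sigma_z=\sigma_{z'}$ and $p_z=p_{z'}$. The other coordinates must then offset a deviation of size $2c$, which requires $J\ge4$. This is (R1).

The second right side is constant only if $p_T=kp_z$, where $k=-\sigma_z\sigma_E$. Then $1\le k<|T|$. The number of elements of $E$ with the same sign as $z$ is $(J-|T|-k)/2$, which must be a positive integer. This is (R2).

So for nonresonant $p$, each right side that can arise in (13) is a nonconstant ratio of affine functions of $c$. Its derivative has constant sign and is bounded away from zero on $[0,\bar c]$. If a kink is within $t$ of a fixed point of $[\eta,1/\eta]^J$, the left side is confined to an interval of length $O(t)$. The same is then true of $c$. There are finitely many equations (13), so $m(t)\lesssim t$.

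In both models, the bound $m(t)\lesssim t$ holds for every $\eta$, and so it rules out a stationary kink.

**$c$-dependence, resonant $p$.** Under (R1), suppose $p_1=p_2$. For each $c\in(0,\bar c]$, choose shares $F_z/S$ equal to $p_z+c$ for $z\le2$, and to $p_z-2c/(J-2)$ otherwise. Scale so that $F_1=F_2=1$. Let $G=(1,1,\varepsilon,\dots,\varepsilon)$, with $\varepsilon>0$ small enough that $G\le F$ for all $c$. The form $W_1-W_2=F_1-F_2$ involves only coordinates where $F=G$. By Proposition 2.1, $G$ corresponds to a stationary kink.

Under (R2), let $E=T^c$. Give sign $+1$ to $(J-|T|-k)/2$ elements of $E$, including $z$, and sign $-1$ to the rest. Then $\sigma_E=-k$. Fix $c^\circ\in(0,\bar c)$, and define
$$G_z=1,\qquad G_i=\frac{p_i+kc^\circ/|T|}{p_z+c^\circ}\quad(i\in T).$$
These satisfy $G_T=k$. For $c$ near $c^\circ$, put
$$S=\frac1{p_z+c},\qquad F_i=G_i\quad(i\in T),\qquad F_i=(p_i+\sigma_ic)S\quad(i\in E).$$
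Since $F_T=k=(p_T+kc)S$, the coordinates of $F$ do sum to $S$. Since $k<|T|$, the constraints for $i\in T$ are slack at $c^\circ$, and hence nearby.

Set the remaining coordinates of $G$ equal to a small positive constant, so that $G\le F$ for all these $c$. Finally,
$$\sum_{i\in E}W_i+kW_z=kF_z-F_T,$$
which involves only coordinates where $F=G$. So $G$ again corresponds to a stationary kink. ∎

*Proof of Corollary 1.* Combine Theorems 1 and 2, and note that $(1+1/q)s/(2s+1)\ge1/2$ if and only if $s\ge q/2$. ∎

## Appendix C. Proofs for Section 4: Estimation and Inference

**Lemma 4.** Suppose Assumption 1 holds. Let $u,u':[0,1]\to\mathbb R^J$ be measurable, with at least one of them taking values in $[\eta,1/\eta]^J$. For a constant $M$, define
$$\mathcal E(\theta)=\int_0^1\sup_{b\in\mathcal C_\theta^*,\ b\cdot\mathbf 1\le M}\big[\psi_{\theta,b}(u(y))-\ell(\theta,b,u'(y))\cdot u(y)\big]\,dy.$$
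The term in brackets is nonnegative, and $\sup_\theta\mathcal E(\theta)\le2M\int\|u-u'\|$. If $m(t)\lesssim t^\gamma$, then
$$\|\mathcal E\|_{L^q}\lesssim M\int\|u-u'\|^{1+\gamma/q}.$$

*Proof.* Nonnegativity follows from (4). The bracket equals $\psi_{\theta,b}(u)-\psi_{\theta,b}(u')+\ell\cdot(u'-u)$, so it is at most $2M\|u-u'\|$.

Suppose the segment from $u(y)$ to $u'(y)$ misses $\mathcal K_\theta$. The maximizer in (4) is then unique and locally constant along the segment. It is therefore constant, and the bracket is zero for every $b$.

For each $y$, the set of $\theta$ for which the segment meets $\mathcal K_\theta$ has measure at most $m(\|u(y)-u'(y)\|)$. Minkowski's integral inequality completes the proof. ∎

*Proof of Theorem 3.* Condition on the first half of the sample. The sample average in (6) has expectation
$$\int\ell(\theta,\mu-yp,\tilde g(y))\cdot g_x(y)\,dy.$$
Let $\Xi$ be the supremum, over $\theta\in\Theta$ and $\mu\in\mathcal M_\theta$, of the absolute difference between the average and this expectation.

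The map $\ell$ is semialgebraic. So for each $z$, the functions $(y,u)\mapsto\ell_z(\theta,\mu-yp,u)$ form a VC-subgraph class, and $\Xi$ is measurable. The class does not depend on $P$ or $\tilde g$. The summands in (6) lie between $0$ and $1/(\eta\min_zp_z)$.

For a uniformly bounded VC-subgraph class, the expected supremum of the deviations of sample means is at most a distribution-free constant times $n^{-1/2}$ (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1). Applying this to the independent vectors $(Y_i,\tilde g(Y_i),X_i,Z_i)$ gives $\mathbb E\,\Xi\lesssim n^{-1/2}$. The bounded differences inequality then gives a distribution-free $K_\alpha$ with
$$\mathbb P\big(\Xi>K_\alpha n^{-1/2}/2\big)\le\alpha/4.$$

**Claim 1.** Since $\ell\cdot g_x\le\psi(g_x)$, the expression minimized in (6) is at least $D(\theta,\mu;g_x)-\Xi$. By weak duality,
$$U(\theta;g_x)\le\widehat U(\theta)+\Xi\quad\text{for all }\theta.$$
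A union bound over the four terms in (2) proves coverage.

**Claim 2.** For $P\in\mathcal P$, evaluate (6) at the minimizer from Proposition 1. This gives
$$\widehat U(\theta)\le U(\theta;g_x)+\Xi+\mathcal E(\theta),$$
where $\mathcal E$ is defined in Lemma 4 with $u=g_x$, $u'=\tilde g$, and $M=1/\eta$. Hence $|\widehat U-U|\le\Xi+\mathcal E$. Since $1+\gamma/q\le2$, both rate bounds follow from Lemma 4, Jensen's inequality, and (5). ∎

*Proof of Proposition 4.* **Step 1: Known $p$.** Let $\hat g$ be the histogram whose $z$th coordinate on bin $j$ is $N\widehat G_{jz}\hat p_z/p_z$. Its expectation $\bar g$ is the bin average of $g_x$, and takes values in $[\eta,1/\eta]^J$. Since $s\ge1/2$,
$$\mathbb E\int\|\hat g-\bar g\|^2\lesssim N/n\lesssim n^{-1/2},\qquad\int\|\bar g-g_x\|^2\lesssim1/N\lesssim n^{-1/2}.\tag{14}$$

Put $\delta=\|\hat p-p\|$. By Markov's inequality, outside an event of probability $O(n^{-1/2})$ we have $\int\max_z\hat g_z\le1-\eta/2$, and $\delta$ is below a small fixed constant. The exceptional event can be ignored because the error is bounded. Proposition 1, with $\eta/2$ in place of $\eta$, then applies to both $\hat g$ and $g_x$.

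Let $[y]$ be the midpoint of the bin containing $y$. By Lemma 1.1, replacing $\mu-yp$ by $\mu-[y]p$ changes each dual objective by $O(1/N)$. Put $\bar\ell(y)=\ell(\theta,\mu-[y]p,\bar g(y))$, which is nonrandom and constant on bins. Writing $\psi$ for $\psi_{\theta,\mu-[y]p}$, we have
$$\int[\psi(\hat g)-\psi(g_x)]=\int\bar\ell\cdot(\hat g-g_x)+\int[\psi(\hat g)-\bar\ell\cdot\hat g]-\int[\psi(g_x)-\bar\ell\cdot g_x].$$

The first term on the right is a centered sample mean over a VC-subgraph class, as in the previous proof. Its supremum over $(\theta,\mu)$ has expectation $O(n^{-1/2})$. For the other two terms, apply Lemma 4 with $u'=\bar g$ and $\gamma=q=1$, and then use (14). This yields
$$\mathbb E\,\|U(\cdot\,;\hat g)-U(\cdot\,;g_x)\|_{L^1}\lesssim n^{-1/2},$$
with the expectation taken over the nonexceptional event.

**Step 2: Estimated $p$.** Multiplying each $\hat g_z$ by $p_z/\hat p_z$ changes the histogram by $O(\delta)$ in $L^1$. By Proposition 1 with $\eta/4$, this changes $U$ by $O(\delta)$. Replacing $p$ by $\hat p$ in the objective also changes the value by $O(\delta)$.

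Under $c$-dependence the cone changes as well. Its constraints read $p_z|v_z-p\cdot v|\le c\,p\cdot v$, and they imply $|(\hat p-p)\cdot v|\lesssim c\,\delta\,p\cdot v$. Hence, for a constant $K$ not depending on $c$,
$$v\in\mathcal C_c\ \Longrightarrow\ v+K\delta(p\cdot v)\mathbf 1\in\widehat{\mathcal C}_c.$$

Apply this map pointwise to a feasible $f$. The result has integral $(1+K\delta)\mathbf 1$. There is also a function with equal coordinates that dominates the histogram and has integral $(1-\eta/4)\mathbf 1$. Mixing it in with weight $O(\delta)$ restores the integral to $\mathbf 1$. The objective changes by $O(\delta)$. The same argument applies with $p$ and $\hat p$ interchanged, and $\mathbb E\,\delta\lesssim n^{-1/2}$.

**Step 3: The finite program.** When $g$ is a histogram, averaging a feasible $f$ within bins preserves feasibility in (1) and changes the objective by at most $1/N$. Restricting (1) to such step functions gives exactly $\check U(\theta)$. ∎
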